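\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dreg}{D^{\inf,\infty}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\gup}{\overline{\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Adversarial Hypothesis Testing for Quantum Channels\\ with a Bounded-Memory Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
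In adversarial hypothesis testing for quantum channels with i.i.d.\ inputs, a receiver who knows the input state can have a larger Stein exponent than one who does not. Hayashi, Cheng and Gao showed that general inputs remove this advantage. We ask how much memory the sender needs to remove it. For channels whose outputs are all positive definite, we prove a dichotomy. If the minimum output relative entropy needs no regularization, one classical bit suffices. Otherwise no finite memory suffices, whether classical or quantum. An $M$-state classical memory always reduces the advantage to $O(M^{-2})$. In the second case of the dichotomy, and under a nondegeneracy condition, we prove the matching lower bound $\Omega(M^{-2})$ against every time-varying $M$-dimensional quantum memory. The condition is automatic for replacer null channels, for invertible qubit null channels, and for binary-input classical-quantum channels whose receiver is told the input distribution. It cannot be omitted: for a pair with four input letters, the advantage is positive for every $M$ and is $O(M^{-3})$.
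\end{abstract}

\section{Introduction}

A test $0\le T\le I$ between a null state $\rho$ and an alternative state $\sigma$ has type I error $\tr(I-T)\rho$ and type II error $\tr T\sigma$. Write $e^{-D_h^\eps(\rho\|\sigma)}$ for the least type II error when the type I error is at most $\eps\in(0,1)$. By Stein's lemma \cite{HP,ON}, $\frac1nD_h^\eps(\rho^{\ten n}\|\sigma^{\ten n})$ tends to $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$.

In the adversarial problem for channels, Alice feeds a state $R$ into $\N_1^{\ten n}$ (null) or $\N_2^{\ten n}$ (alternative), and chooses $R$ to hinder Bob, who tests the output. Hayashi, Cheng and Gao \cite{HCG} compare two settings.

\textbf{Setting I (informed).} Bob is given a description of $R$ before he chooses his test.

\textbf{Setting II (non-informed).} One test has to serve for all allowed inputs.

\noindent The relevant divergences are
\[
D^{\inf}(\N_1\|\N_2)=\min_{\rho,\sigma}D(\N_1(\rho)\|\N_2(\sigma)),\qquad
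\Dreg(\N_1\|\N_2)=\lim_{n\to\infty}\tfrac1nD^{\inf}(\N_1^{\ten n}\|\N_2^{\ten n}).
\]
We call the pair \emph{single-letter} if they are equal. Fang, Fawzi and Fawzi \cite[Theorem 1]{FFF} proved that the Stein exponent of Setting II with general inputs is $\Dreg$ for every $\eps$. It is shown in \cite{HCG} that Setting I can be strictly better for i.i.d.\ inputs, but has the same exponent for general inputs. This collapse is extended to games with a tester input in \cite{FCCGH}.

The proof of the collapse hides one random bit from Bob. The bit selects one of two inputs, each of which is i.i.d.\ over blocks, and the block length is then sent to infinity. Alice therefore uses unbounded memory. For classical channels the blocks are unnecessary, because every pair is single-letter \cite{BHLP}. Can the quantum result also be improved to a sender with finite memory?

We let Alice produce her inputs one at a time, by arbitrary time-dependent operations, carrying only an $M$-dimensional quantum system from each channel use to the next. We assume that the channels are \emph{faithful}, meaning that all their output states are positive definite. The exponent of Setting II is then $\Dreg$ for every $M$. Write the exponent of Setting I as $\Dreg+\gamma_M$. We prove the following, as summarized in Table~\ref{tab}.
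\begin{itemize}
\item For a single-letter pair, $\gamma_2=0$. For every other pair, $\gamma_M>0$ for all $M$.
\item Always $\gamma_M=O(M^{-2})$, and a mixture of $M$ i.i.d.\ states achieves this. The power $2$ does not depend on the dimensions of the channels.
\item For a nondegenerate pair that is not single-letter, $\gamma_M=\Theta(M^{-2})$. Nondegeneracy is automatic in three natural classes, and the conclusion can fail without it.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Faithful pair & Advantage $\gamma_M$ of informed Bob & Reference\\
\midrule
single-letter & $0$ for $M\ge2$ & Theorem~\ref{thm:upper}\\
not single-letter & between $e^{-CM^2}$ and $CM^{-2}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\quad $\N_1$ a replacer or an invertible qubit channel & $\Theta(M^{-2})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\quad CQ with two input letters & $\Theta(M^{-2})$ & Theorem~\ref{thm:binary}\\
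\quad one CQ pair with four input letters & positive and $O(M^{-3})$ & Theorem~\ref{thm:four}\\
\bottomrule
\end{tabular}
\caption{The value of knowing the input state when the sender has memory dimension $M$.}
\label{tab}
\end{table}

Both sides of the dichotomy occur for classical-quantum (CQ) channels. The formula $D^{\inf}$ is stated in \cite{HCG} for Setting II with i.i.d.\ inputs and for Setting II with CQ channels, but it fails in Example~\ref{ex}. (The pairwise error bound there is proved for states and then applied to operators scaled by $e^{nr}$.) The need for regularization in composite testing is known \cite{BBH,MSW,BRT}, and \cite{FCCGH} uses a regularized expression.

Several earlier results are close to ours. Composite i.i.d.\ Stein exponents are expressed through general mixtures of i.i.d.\ states in \cite{BBH,Lami}. Our upper bound controls the number of components. Beigi, Rubboli and Tomamichel \cite{BRT} characterize when regularization is needed for a fixed null state. Xu and Fang \cite{XF} show that the regularized \emph{best-case} channel divergence is attained at block length one or at none. Our lower bounds also cover inputs correlated across all $n$ uses, such as mixtures, hidden Markov sources and finitely correlated states \cite{FNW}. Bounded memory at a classical \emph{tester} is studied in \cite{MP}.

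Our analytic tools are matrix spectral factorization \cite{WM}, as used to interpolate families of Hilbert norms \cite{CCRSW}, and the method of differentiating at the edge of a strip \cite{SBT,JRSWW}. They show that a nearly optimal sender must be able to imitate a whole curve of states. The main step is to prove that an $M$-dimensional memory cannot do this at a resolution much finer than $1/M$.

Section~\ref{sec:QQ} treats quantum-quantum (QQ) channels, Section~\ref{sec:CQ} treats CQ channels, and Section~\ref{sec:disc} discusses what remains open.

\section{Bounded-Memory Senders for QQ Channels}\label{sec:QQ}

\subsection{Preliminaries and results}

All spaces are finite-dimensional, logarithms are natural, and $\|\cdot\|$ is the Hilbert--Schmidt norm. Let $\K_i$ be the set of output states of $\N_i$. It is compact and convex. Faithfulness gives a $\lambda>0$ such that $\omega\ge\lambda I$ for all $\omega\in\K_1\cup\K_2$. The positive constants $c,C$ depend only on the pair and may change between occurrences.

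An \emph{$M$-source} of length $n$ is a sequence of $n$ channels from $\mathbb C^M$ to $\mathcal H_A\ten\mathbb C^M$, each acting on the memory left by its predecessor. Discarding the last memory gives a channel $\cE$ from $\mathbb C^M$ to $\mathcal H_A^{\ten n}$. Let $\cS_{n,M}$ be the set of all outputs of such channels. Thus $\cS_{n,1}$ consists of the product states, and $\cS_{n,M}$ contains every mixture of $M$ i.i.d.\ states. Define
\[
\glo_M=\liminf_{n\to\infty}\frac1n\inf_{R\in\cS_{n,M}}D_h^\eps\big(\N_1^{\ten n}(R)\|\N_2^{\ten n}(R)\big)-\Dreg(\N_1\|\N_2),
\]
and define $\gup_M$ with $\limsup$. Statements about $\gamma_M$ refer to both. In Setting II, each of the two errors is maximized over $\cS_{n,M}$.

\begin{theorem}[Mixtures of i.i.d.\ inputs]\label{thm:upper}
Let $\N_1,\N_2$ be faithful, $\eps\in(0,1)$ and $M\ge1$. The Stein exponent of Setting II with inputs in $\cS_{n,M}$ is $\Dreg(\N_1\|\N_2)$, and
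\[
0\le\glo_M\le\gup_M\le CM^{-2}.
\]
The upper bound is achieved by mixtures of at most $M$ i.i.d.\ states. If the pair is single-letter, then $\gup_M=0$ for $M\ge2$.
\end{theorem}

\begin{theorem}[Arbitrary quantum memory]\label{thm:lower}
Let $\N_1,\N_2$ be faithful and not single-letter. For all $\eps\in(0,1)$ and $M\ge1$,
\[
\glo_M\ge e^{-CM^2}.
\]
If the pair is also nondegenerate (Definition~\ref{def:nd}), then
\[
\glo_M\ge cM^{-2}.
\]
Such a pair is nondegenerate whenever $\N_1$ is a replacer (a channel with constant output), or is a qubit-to-qubit channel that is invertible as a linear map.
\end{theorem}

\subsection{Curves and certificates}

This subsection prepares the tools. It also applies to channels with different input spaces.

We work on the strip $0<\re z<\frac12$ and write $F_t=F(\frac12+it)$ for the boundary values of a function on its right edge. The harmonic measure of a real point $\theta$ has density $\sin(2\pi\theta)/(\cosh2\pi t+\cos2\pi\theta)$ on that edge. Define the probability measure
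\[
d\mu(t)=\frac{\pi\,dt}{2\cosh^2\pi t}.
\]
Let $u$ be bounded and harmonic, with real or Hermitian values. Suppose that $u$ is smooth near $0$, $u(0)=0$, and $u\le0$ on the left edge. Dividing the Poisson formula by $\theta$ and letting $\theta\downarrow0$ gives
\begin{equation}\label{eq:edge}
\frac{du}{d\theta}(0)\le2\int u_t\,d\mu,
\end{equation}
with equality if $u$ vanishes on the left edge.

A \emph{curve} is a measurable map $\sigma:\mathbb R\to\K_2$. The Wiener--Masani theorem \cite{WM} implies that a measurable matrix weight on the circle, lying between $\lambda I$ and $I$, equals $XX^\dagger$ almost everywhere for some $X$ such that $X$ and $X^{-1}$ are bounded and analytic in the disc. This $X$ is unique up to a constant unitary on the right. Transferred to the strip, the theorem gives $X$ with
\[
X(it)\text{ unitary},\qquad X_tX_t^\dagger=\sigma(t)\qquad\text{for almost every }t.
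\]
The reflection $X(z)=X(-\bar z)^{-\dagger}$ extends $X$ analytically to $|\re z|<\frac12$, with $\|X^{\pm1}\|_\infty\le\lambda^{-1/2}$. Normalize $X(0)=I$ and call $X$ the \emph{factor} of $\sigma$. The matrix $L[\sigma]=X'(0)$ is Hermitian. For a positive definite state $\omega$, put
\[
J(\omega,\sigma)=\tr\omega(\log\omega-L[\sigma]),\qquad
e(\omega)=\inf_\sigma J(\omega,\sigma),\qquad
E=E(\N_1\|\N_2)=\inf_{\omega\in\K_1}e(\omega).
\]
A constant curve has factor $\sigma^z$, and then $J(\omega,\sigma)=D(\omega\|\sigma)$.

\begin{lemma}\label{lem:tangent}
Let $\sigma,\tau$ be curves and let $X$ be the factor of $\sigma$. Then
\[
L[\tau]=L[\sigma]+\int X_t^{-1}(\tau(t)-\sigma(t))X_t^{-\dagger}\,d\mu-\Lambda,
\quad\text{where }\Lambda\ge0\text{ and }\tr\Lambda\le C\int\|\tau-\sigma\|^2d\mu.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the factor of $\tau$. Put $F=X^{-1}Y$ and $W_t=F_tF_t^\dagger=X_t^{-1}\tau(t)X_t^{-\dagger}$. Then $F'(0)=L[\tau]-L[\sigma]$. Applying \eqref{eq:edge} to $u=F+F^\dagger-2I\le FF^\dagger-I$ gives $\Lambda\ge0$. The equality case for $u=\log|\det F|$ gives $\tr F'(0)=\int\log\det W_t\,d\mu$. Hence
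\[
\tr\Lambda=\int\tr(W_t-I-\log W_t)\,d\mu.
\]
The bound follows because $W_t\ge\lambda I$ and $w-1-\log w\le(w-1)^2/\lambda$ for $w\ge\lambda$.
\end{proof}

A \emph{certificate} for $\N_2$ is a matrix function $G$ such that $G^{\pm1}$ are bounded and analytic on $|\re z|<\frac12$ and continuous up to the right edge, and
\[
G(0)=I,\qquad G(it)\text{ is unitary},\qquad\N_2^\dagger(G_t^\dagger G_t)\le I\qquad(t\in\mathbb R).
\]
A tensor product of certificates is a certificate for the tensor product channel.

\begin{lemma}\label{lem:remainder}
For every certificate $G$, positive definite state $\omega$ and curve $\tau$,
\[
J(\omega,\tau)\ge\tr\omega G'(0)+\frac14\int\|\omega-G_t\tau(t)G_t^\dagger\|_1^2\,d\mu.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the factor of $\tau$ and let $u=\re\tr[\omega^{1-z}G(z)Y(z)]-1$. This is nonpositive on the left edge, and its derivative at $0$ is $\tr\omega G'(0)-J(\omega,\tau)$. Put $a=\omega^{1/2+it}$ and $b=G_tY_t$. Then $\|a\|=1$ and $\|b\|\le1$, so
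\[
-2u_t=2-2\re\tr a^\dagger b\ge\|a-b\|^2\ge\tfrac14\|aa^\dagger-bb^\dagger\|_1^2.
\]
Now apply \eqref{eq:edge}.
\end{proof}

\begin{lemma}\label{lem:opt}
Every minimizing sequence $(\omega_j,\tau_j)$ for $E$ has a subsequence converging to a minimizer, the curves converging weakly in $L^2(\mu)$. Let $(\rho,\sigma)$ be any minimizer, let $X$ be the factor of $\sigma$, and put $G(z)=\rho^zX(z)^{-1}$ and $H=G'(0)$. After changing $\sigma$ on a null set, the following hold.
\begin{enumerate}
\item[(a)] $G$ is a certificate, $G_t\sigma(t)G_t^\dagger=\rho$, $\tr\rho H=E$, and $\N_1^\dagger(H)\ge EI$.
\item[(b)] $t\mapsto X_t$ is locally absolutely continuous, and $\int_s^{s+1}\|\partial_tX_t\|^2dt\le C$ for every real $s$.
\end{enumerate}
\end{lemma}
For a constant curve, the certificate inequality in (a) is the criterion of \cite{BRT}.

\begin{proof}
Pass to a subsequence with $\omega_j\to\omega$ and $\tau_j\to\tau$ weakly. The limit is a curve because $\K_2$ is closed and convex. Lemma~\ref{lem:tangent}, based at $\tau$, gives $L[\tau_j]\le L[\tau]+o(1)I$. So $(\omega,\tau)$ is a minimizer.

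We have $H=\log\rho-L[\sigma]$, so $\tr\rho H=E$. The identity $G_t\sigma(t)G_t^\dagger=\rho$ is immediate. Moving $\rho$ toward $\omega\in\K_1$ gives $\tr(\omega-\rho)H\ge0$, that is, $\N_1^\dagger(H)\ge EI$. Put
\[
Z_t=G_t^\dagger G_t=X_t^{-\dagger}\rho X_t^{-1}.
\]
Move $\sigma$ toward a fixed $\xi\in\K_2$ on a measurable set $A$. Lemma~\ref{lem:tangent} and minimality give $\int_A\tr Z_t(\xi-\sigma(t))\,d\mu\le0$. Using a countable dense set of $\xi$, we obtain for almost every $t$
\begin{equation}\label{eq:KKT}
\tr Z_t\xi\le1=\tr Z_t\sigma(t)\qquad\text{for all }\xi\in\K_2.
\end{equation}

For real $h$, let $F(z)=X(z)^{-1}X(z+ih)$ and $u^h=2-2\re\tr\rho F$. On both edges $\tr\rho FF^\dagger\le1$, by unitarity and by \eqref{eq:KKT}. Hence $u^h\ge\tr\rho(F-I)(F-I)^\dagger$ on both edges. In particular $u^h\ge0$ throughout the strip, and $u^h_t\ge\lambda\|X_{t+h}-X_t\|^2$. At $z_0=\frac14+is$, Cauchy's estimate gives
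\[
u^h(z_0)+u^{-h}(z_0)=-2\re\tr\rho X(z_0)^{-1}\big[X(z_0+ih)+X(z_0-ih)-2X(z_0)\big]\le Ch^2,
\]
uniformly in $s$. The Poisson formula at $z_0$ now yields $\int_s^{s+1}\|X_{t+h}-X_t\|^2dt\le Ch^2$. This proves (b) by the difference quotient criterion for the Sobolev space $H^1$.

The boundary values of $X$ are thus continuous, so $X$ is continuous up to the edge. By continuity, \eqref{eq:KKT} holds for every $t$, which completes (a).
\end{proof}

From now on $(\rho,\sigma)$ is a fixed minimizer, with $X,G,H,Z$ as above. Put
\[
\Gamma_t(y)=G_t^{-1}yG_t^{-\dagger},\qquad\text{so that}\quad\Gamma_t(\rho)=\sigma(t)\quad\text{and}\quad\|\Gamma_t(y)\|\le\|y\|/\lambda.
\]

\begin{definition}\label{def:nd}
Let $\cV_1$ be the real span of $\{\omega\in\K_1:\tr\omega H=E\}$, and let $\cV_2$ be the real span of $\K_2$. The pair is \emph{nondegenerate} if, for some choice of minimizer,
\[
\{y\in\cV_1:\Gamma_t(y)\in\cV_2\text{ for all }t\}=\mathbb R\rho.
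\]
For such a pair we fix that minimizer.
\end{definition}

\subsection{Proof of Theorem~\ref{thm:upper}: mixtures of i.i.d.\ inputs}

We use the hidden bit of \cite{HCG}. Let $a=(1-\eps)/2$, $R_0\in\cS_{n,M_0}$ and $S_0\in\cS_{n,M_1}$. Taking the direct sum of the memories shows that $R=(1-a)R_0+aS_0$ lies in $\cS_{n,M_0+M_1}$. Any test $T$ with type I error at most $\eps$ on input $R$ satisfies
\begin{equation}\label{eq:mix}
\tr T\N_1^{\ten n}(R_0)\ge a,\qquad\tr T\N_2^{\ten n}(R)\ge a\tr T\N_2^{\ten n}(S_0).
\end{equation}

\begin{lemma}\label{lem:attack}
Let $\omega\in\K_1$ and let the curve $\tau$ take only the values $\tau_1,\dots,\tau_r$. Uniformly over tests with $\tr T\omega^{\ten n}\ge a$,
\[
b:=\max_j\tr T\tau_j^{\ten n}\ge e^{-nJ(\omega,\tau)-O(\sqrt n)}.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the factor of $\tau$ and $v(z)=Y(z)\omega^{1/2-z}$. The norm of $\sqrt T\,v(z)^{\ten n}$ is at most $1$ on the left edge and at most $\sqrt b$ on the right edge. By the three-lines theorem, it is at most $b^\theta$ at $z=\theta$.

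For small $\theta$ we have $\|v(\theta)\|=1-\theta J(\omega,\tau)+O(\theta^2)$. The unit vector $w=v(\theta)/\|v(\theta)\|$ satisfies $|\tr w^\dagger v(0)|\ge1-O(\theta^2)$. So, up to a phase, $w^{\ten n}$ is within $O(\theta\sqrt n)$ of $v(0)^{\ten n}$. Therefore
\[
b^\theta\ge\|v(\theta)\|^n\big(\sqrt a-O(\theta\sqrt n)\big).
\]
Take $\theta$ to be a sufficiently small constant times $n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1.} We approximate $\sigma$ by a step function. Given $m\ge2$, let $\ell=\lceil\log m\rceil$. For each integer $-\ell\le j<\ell$, divide $[j,j+1)$ into $m_j=\lceil me^{-|j|}\rceil$ equal intervals. Let $s(t)$ be the left endpoint of the interval containing $t$, and let $s(t)=0$ outside $[-\ell,\ell)$. The curve $\tau(t)=\sigma(s(t))$ takes $r\le Cm$ values. By \eqref{eq:KKT} at time $s$,
\[
\tr Z_t(\sigma(t)-\sigma(s))\le\tr(Z_t-Z_s)(\sigma(t)-\sigma(s))\le C\|X_t-X_s\|^2.
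\]
Lemma~\ref{lem:tangent}, Lemma~\ref{lem:opt}(b) and Cauchy--Schwarz on each small interval give
\begin{equation}\label{eq:step}
J(\rho,\tau)-E\le C\int\|X_t-X_{s(t)}\|^2d\mu
\le C\sum_je^{-2\pi|j|}m_j^{-2}+Ce^{-2\pi\ell}\le Cm^{-2}.
\end{equation}

\textbf{Step 2.} Choose inputs with $\N_1(\xi_0)=\rho$ and $\N_2(\xi_j)=\tau_j$. Apply \eqref{eq:mix} to $R_0=\xi_0^{\ten n}$ and $S_0=\frac1r\sum_{j=1}^r\xi_j^{\ten n}$. By Lemma~\ref{lem:attack}, the informed exponent is at most $J(\rho,\tau)$ once $M\ge r+1$. By \eqref{eq:step}, it is at most $E+CM^{-2}$. The finitely many small $M$ are covered by any i.i.d.\ input, after enlarging $C$.

\textbf{Step 3.} The informed exponent is at least the non-informed exponent with general inputs, which is $\Dreg$ by \cite{FFF}. Thus $\glo_M\ge0$, and letting $M\to\infty$ gives $\Dreg\le E$. Conversely, Lemma~\ref{lem:remainder} with $G^{\ten n}$ and a constant curve gives $D(\N_1^{\ten n}(R)\|\N_2^{\ten n}(S))\ge nE$ for all $R,S$. Hence
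\[
E=\Dreg(\N_1\|\N_2).
\]
Lemma~\ref{lem:attack} and \eqref{eq:step} bound the non-informed exponent by $E$ even for i.i.d.\ inputs. So it equals $E$ for every $M$. Finally, a single-letter pair has a minimizer with a constant curve, and Step 2 then applies with $r=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: arbitrary quantum memory}

We first reduce the problem to a single block. For fixed $M$, let
\[
E_K=\inf_{\cE}E(\N_1^{\ten K}\|\N_2^{\ten K}\circ\cE),
\]
where $\cE$ ranges over $M$-sources of length $K$.

\begin{lemma}\label{lem:chain}
For fixed $K$ and $\eps$, uniformly over all states $R$ and all $S\in\cS_{n,M}$,
\[
D_h^\eps(\N_1^{\ten n}(R)\|\N_2^{\ten n}(S))\ge\lfloor n/K\rfloor E_K-O(\sqrt n).
\]
\end{lemma}
\begin{proof}
By discarding outputs, assume $n=\ell K$. Call the two output states $\rho_n$ and $\sigma_n$. Cut the source of $S$ into sources $\cE_1,\dots,\cE_\ell$ of length $K$. Let $G^{(j)}$ be the certificate given by Lemma~\ref{lem:opt} for $(\N_1^{\ten K},\N_2^{\ten K}\circ\cE_j)$, and let $\mathbf G=\bigotimes_jG^{(j)}$.

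All outputs of these pairs are at least $\lambda^KI$, so Cauchy's estimates for $(G^{(j)})^{-1}$ are uniform over sources. Lemma~\ref{lem:opt}(a) gives, for $0<\theta\le\frac14$,
\[
(\N_1^{\ten K})^\dagger\big(G^{(j)}(\theta)^{-1}G^{(j)}(\theta)^{-\dagger}\big)\le(1-2\theta E_K+O(\theta^2))I.
\]
Taking tensor products, we get $\|\rho_n^{1/2}\mathbf G(\theta)^{-1}\|\le e^{-\ell\theta E_K+O(\ell\theta^2)}$.

The positive operators $P_j=(\N_2^{\ten K})^\dagger(G_t^{(j)\dagger}G_t^{(j)})$ satisfy $\cE_j^\dagger(P_j)\le I$. Removing the blocks one at a time, starting with the last, gives $\tr S\bigotimes_jP_j\le1$. Thus $\mathbf G(z)\sigma_n^z$ has Hilbert--Schmidt norm at most $1$ on the right edge, and operator norm $1$ on the left edge. Complex interpolation of Schatten norms (see \cite{SBT}) gives $\|\mathbf G(\theta)\sigma_n^\theta\|_{1/\theta}\le1$.

Put $\alpha=1/(1+2\theta)$. By H\"older's inequality, the sandwiched R\'enyi divergence satisfies
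\[
\widetilde D_\alpha(\rho_n\|\sigma_n)=-\tfrac1\theta\log\|\rho_n^{1/2}\sigma_n^\theta\|_{2\alpha}\ge\ell E_K-O(\ell\theta).
\]
Finally use $D_h^\eps\ge\widetilde D_\alpha-\frac{\alpha}{1-\alpha}\log\frac1\eps$, valid for $\frac12<\alpha<1$ \cite[Lemma 7]{FCCGH}, with $\theta=1/(4\sqrt n)$.
\end{proof}

Assume from now on that the pair is not single-letter. The next lemma says that $\Gamma_t$ moves every nearly optimal null state.

\begin{lemma}\label{lem:move}
There are $\kappa,t_*>0$ such that every $\omega\in\K_1$ with $e(\omega)\le E+\kappa$ satisfies
\[
\max_{|s|,|t|\le t_*}\|\Gamma_t(\omega)-\Gamma_s(\omega)\|\ge\kappa.
\]
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\kappa=1/j$ and $t_*=j$. Lemma~\ref{lem:opt} gives a limiting minimizer $(\omega,\tau)$ for which $\Gamma_t(\omega)$ is constant in $t$. Since $\tr\omega H\ge E$, Lemma~\ref{lem:remainder} forces $\tau(t)=\Gamma_t(\omega)$ almost everywhere. So $\tau$ is constant and $D^{\inf}\le E$, a contradiction.
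\end{proof}

Fix an $M$-source $\cE$ of length $K$ and a minimizer $(\hat\rho,\hat\tau)$ for the pair $(\N_1^{\ten K},\N_2^{\ten K}\circ\cE)$. Write
\[
\hat\rho=\N_1^{\ten K}(R),\qquad\hat\tau(t)=\N_2^{\ten K}(\cE(\eta_t)),\qquad J(\hat\rho,\hat\tau)=KE+\Delta.
\]
By Lemma~\ref{lem:chain}, a bound $\Delta\ge c$ that holds for all $\cE$ implies $\glo_M\ge c/K$. Put $\tilde\tau_t=G_t^{\ten K}\hat\tau(t)G_t^{\dagger\ten K}$. Lemma~\ref{lem:remainder} with $G^{\ten K}$ gives
\begin{equation}\label{eq:close}
\tr R\sum_{i=1}^K\big(\N_1^\dagger(H)-EI\big)_i+\frac14\int\|\hat\rho-\tilde\tau_t\|_1^2\,d\mu\le\Delta,
\end{equation}
where a subscript $i$ denotes action on site $i$. Both terms are nonnegative.

We will distinguish $\hat\rho$ from $\tilde\tau_t$ by tomography. Fix a POVM $\{\Pi_a\}$ that is a basis of the Hermitian matrices on one output, and let $\{\hat y_a\}$ be the dual basis. Then $\tr\hat y_a=1$, and $\sum_a\tr(\Pi_ay)\hat y_a=y$ for all Hermitian $y$. The convex hull $\mathcal Y$ of the $\hat y_a$ is bounded and contains all states. Measure every site, with outcomes $a_1,\dots,a_K$. For an interval $U$ of sites put
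\[
y_U=\frac1{|U|}\sum_{i\in U}\hat y_{a_i}.
\]
The symbols $\Pr$ and $\mathbb E$ refer to the state $\hat\rho$.

\begin{lemma}[Prediction lemma]\label{lem:predict}
There are $c_0,c_1\in(0,1)$, depending only on the pair, with the following property. Let $\delta=c_0/M$ and let $U$ be an interval with $|U|\ge\delta^{-2}$. Let $y^-\in\mathcal Y$ be a function of the outcomes before $U$. If
\[
\mathbb Ey^-\in\K_1,\qquad e(\mathbb Ey^-)\le E+\kappa,\qquad\Pr[\|y_U-y^-\|>\delta]\le c_1,
\]
then $\Delta\ge c_1^2/4$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the predicted value sweeps an interval.} By Lemma~\ref{lem:move}, there are a Hermitian $Q$ with $\|Q\|=1$ and $s_0,t_0\in[-t_*,t_*]$ such that $q_t(y):=\tr Q\Gamma_t(y)$ satisfies
\[
\mathbb E[q_{t_0}(y^-)-q_{s_0}(y^-)]\ge\kappa.
\]
This difference is bounded by $C$, so it is at least $\kappa/2$ with probability at least $c$.

Let $\Omega\subset\mathbb R$ be any Borel set of Lebesgue measure $|\Omega|\le\kappa/4$, and let $A=\{t\in[-t_*,t_*]:q_t(y^-)\notin\Omega\}$. When the difference is at least $\kappa/2$, the image of $A$ under $t\mapsto q_t(y^-)$ has measure at least $\kappa/4$. Since $G_t^{-1}=X_t\rho^{-1/2-it}$, Lemma~\ref{lem:opt}(b) gives
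\[
\kappa/4\le\int_A|\partial_tq_t(y^-)|\,dt\le C|A|^{1/2}.
\]
The density of $\mu$ is bounded below on $[-t_*,t_*]$. So there is a constant $c_1$ such that, for every such $\Omega$,
\begin{equation}\label{eq:sweep}
\int\Pr[q_t(y^-)\notin\Omega]\,d\mu\ge3c_1.
\end{equation}

\textbf{Step 2: the memory can reach few values.} Put $\Pi_{t,a}=\N_2^\dagger(G_t^\dagger\Pi_aG_t)\ge0$. The weight of an outcome string under $\tilde\tau_t$ is $\tr\cE(\eta_t)\bigotimes_i\Pi_{t,a_i}$. Moreover,
\begin{equation}\label{eq:tilt}
\sum_a\Pi_{t,a}\le I,\qquad\sum_aq_t(\hat y_a)\Pi_{t,a}=\N_2^\dagger(Q).
\end{equation}
The right-hand sides do not depend on $t$. For $|s|\le1$ it follows that
\begin{equation}\label{eq:mgf}
\sum_ae^{sq_t(\hat y_a)}\Pi_{t,a}\le I+s\N_2^\dagger(Q)+Cs^2I\le e^{Cs^2}e^{s\N_2^\dagger(Q)}.
\end{equation}
Let $k=|U|$ and $\bar Q=\frac1k\sum_{i\in U}\N_2^\dagger(Q)_i$. For real $x$, let $\Xi_{t,x}$ be the sum of $\bigotimes_{i\in U}\Pi_{t,a_i}$ over the strings with $|q_t(y_U)-x|\le\delta/\lambda$. Take the $k$th tensor power of \eqref{eq:mgf} with $s=\pm1/(k\delta)$. Since $ks^2\le1$, we obtain $\Xi_{t,x}\le Ce^{\pm(\bar Q-x)/\delta}$ for both signs. With $P_+$ the spectral projection of $\bar Q$ on $[x,\infty)$ and $P_-=I-P_+$, this gives
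\[
\Xi_{t,x}\le2\big(P_+\Xi_{t,x}P_++P_-\Xi_{t,x}P_-\big)\le Ce^{-|\bar Q-x|/\delta}.
\]
Let $\cE_U$ be the part of the source that produces the sites in $U$. Every memory state $\eta$ satisfies $\eta\le I_M$. So, for all $t$ and $\eta$,
\[
\tr\cE_U(\eta)\Xi_{t,x}\le\psi(x):=C\tr\cE_U(I_M)e^{-|\bar Q-x|/\delta},
\qquad\int\psi(x)\,dx=2CM\delta.
\]
Let $\Omega=\{x:\psi(x)>c_1\}$. Choosing $c_0$ small makes $|\Omega|\le2Cc_0/c_1\le\kappa/4$.

\textbf{Step 3: comparison.} For each $t$, consider the event
\[
q_t(y^-)\notin\Omega\quad\text{and}\quad|q_t(y_U)-q_t(y^-)|\le\delta/\lambda.
\]
By \eqref{eq:sweep} and the hypothesis, its probability under $\hat\rho$ has $\mu$-average at least $2c_1$.

Its weight under $\tilde\tau_t$ is at most $c_1$. Indeed, summing over the outcomes after $U$ gives an operator at most $I$. The outcomes before $U$ leave the memory in subnormalized states of total trace at most $1$. Each of these outcome strings fixes $x=q_t(y^-)$, and if $x\notin\Omega$, Step 2 bounds the conditional weight by $\psi(x)\le c_1$.

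Hence $\int\|\hat\rho-\tilde\tau_t\|_1d\mu\ge c_1$, and \eqref{eq:close} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: arbitrary pairs.} Take $K=2^r\lceil\delta^{-2}\rceil$ and bisect the block repeatedly, to depth $r$. If $U_1,U_2$ are the left and right halves of an interval, then
\[
\tfrac12\big(\|y_{U_1}\|^2+\|y_{U_2}\|^2\big)-\|y_{U_1\cup U_2}\|^2=\tfrac14\|y_{U_1}-y_{U_2}\|^2.
\]
Average over each level and sum over the levels. The left side telescopes to at most $C$. So some pair of halves has $\mathbb E\|y_{U_1}-y_{U_2}\|^2\le C/r$. For a suitable $r=O(M^2)$, Chebyshev's inequality gives $\Pr[\|y_{U_1}-y_{U_2}\|>\delta]\le c_1$.

The mean $\omega=\mathbb Ey_{U_1}$ is an average of marginals of $\hat\rho$, so it lies in $\K_1$. Lemma~\ref{lem:opt}, applied to the replacer with output $\omega$, gives a certificate $\check G$ for $\N_2$ with $\tr\omega\check G'(0)=e(\omega)$. Use $\check G$ on the sites of $U_1$ and $G$ on the others. Lemma~\ref{lem:remainder} yields
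\[
KE+\Delta\ge|U_1|e(\omega)+(K-|U_1|)E,
\]
so $e(\omega)\le E+\Delta$. Either $\Delta>\kappa$, or Lemma~\ref{lem:predict} applies with $U=U_2$ and $y^-=y_{U_1}$. In both cases $\Delta\ge c$. Therefore $\glo_M\ge c/K\ge e^{-CM^2}$.

\textbf{Step 2: nondegenerate pairs.} Let $y=y_{\{1,\dots,K\}}$, and assume $\Delta\le1$. We show that $y$ is predicted by the constant $\rho$.

Let $P$ be the projection onto the kernel of $\N_1^\dagger(H)-EI$. By \eqref{eq:close}, $\tr R\sum_iP_i^\perp\le C$. If $O$ is a unit Hermitian matrix orthogonal to $\cV_1$, then $b=\N_1^\dagger(O)$ satisfies $PbP=0$. So $b=f+f^\dagger$ with $f=(P+\frac12P^\perp)bP^\perp$. For $\mathbf f=\sum_if_i$,
\[
\mathbf f^\dagger\mathbf f\le K\sum_if_i^\dagger f_i\le CK\sum_iP_i^\perp,\qquad
\mathbf f\mathbf f^\dagger=\mathbf f^\dagger\mathbf f+\sum_i[f_i,f_i^\dagger]\le\mathbf f^\dagger\mathbf f+CKI.
\]
Thus $\mathbb E(\tr Oy)^2\le C/K+K^{-2}\tr R(\mathbf f+\mathbf f^\dagger)^2\le C/K$. Summing over an orthonormal basis of such $O$ gives
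\begin{equation}\label{eq:V1}
\mathbb E\dist(y,\cV_1)^2\le C/K.
\end{equation}

If instead $O$ is orthogonal to $\cV_2$, then $\N_2^\dagger(O)=0$. By \eqref{eq:tilt} with $O$ in place of $Q$, the cross terms vanish in the second moment of $\tr O\Gamma_t(y)$ under $\tilde\tau_t$. So
\begin{equation}\label{eq:V2}
\dist(\Gamma_t(y),\cV_2)\text{ has second moment at most }C/K\text{ under }\tilde\tau_t.
\end{equation}

By finite dimensionality, finitely many times $t_1,\dots,t_p$ suffice in Definition~\ref{def:nd}. Then $\dist(\cdot,\cV_1)+\sum_j\dist(\Gamma_{t_j}(\cdot),\cV_2)$ is a norm on the traceless Hermitian matrices. By continuity, it remains a uniformly equivalent norm when each $t_j$ is replaced by any $s_j$ in a small fixed neighborhood of $t_j$. Apply this to $y-\rho$. Since $\rho\in\cV_1$ and $\Gamma_s(\rho)\in\cV_2$ for all $s$,
\[
\|y-\rho\|\le C\Big(\dist(y,\cV_1)+\sum_j\dist(\Gamma_{s_j}(y),\cV_2)\Big).
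\]
By \eqref{eq:close}, we can choose the $s_j$ so that $\|\hat\rho-\tilde\tau_{s_j}\|_1\le C\sqrt\Delta$. Then \eqref{eq:V1}, \eqref{eq:V2} and Chebyshev's inequality give
\[
\Pr[\|y-\rho\|>\delta]\le\frac{C}{K\delta^2}+C\sqrt\Delta.
\]
Choose $K=O(M^2)$ with $K\ge\delta^{-2}$ so that the first term is at most $c_1/2$. Either the second term exceeds $c_1/2$, or Lemma~\ref{lem:predict} applies to the whole block with $y^-=\rho$. In both cases $\Delta\ge c$, and so $\glo_M\ge cM^{-2}$.

\textbf{Step 3: the two classes.} For a replacer, $\cV_1=\mathbb R\rho$. For an invertible qubit channel the same holds if $P$ has rank one. Otherwise $\N_1^\dagger(H)=EI$, and invertibility gives $H=EI$. Apply Lemma~\ref{lem:remainder} to any $\xi\in\K_2$ and the constant curve $\xi$. As $J(\xi,\xi)=0$ and $E\ge0$, we get $G_t\xi G_t^\dagger=\xi$ for all $t$. Taking $\xi=\sigma(t)$ shows that $\sigma(t)=\rho$ is constant. The pair would then be single-letter, which is excluded.
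\end{proof}

\section{Bounded-Memory Senders for CQ Channels}\label{sec:CQ}

We regard a CQ channel $x\mapsto\rho_{i,x}$ as the entanglement-breaking channel $\N_i(\xi)=\sum_x\langle x|\xi|x\rangle\rho_{i,x}$. Informed Bob knows the input state, and hence the distribution of the input string. He does not see the string itself. That stronger form of knowledge is a separate model in \cite{HCG}.

\subsection{Two input letters}

\begin{theorem}\label{thm:binary}
Let $\N_1,\N_2$ be faithful CQ channels with two input letters, and let $\eps\in(0,1)$. If the pair is single-letter, then $\gamma_M=0$ for $M\ge2$. Otherwise $cM^{-2}\le\glo_M\le\gup_M\le CM^{-2}$ for all $M\ge1$.
\end{theorem}
\begin{proof}
It suffices to show that a degenerate pair is single-letter. Here $\cV_1$ and $\cV_2$ have dimension at most two. Degeneracy forces both dimensions to equal two, and $\Gamma_t(\cV_1)=\cV_2$ for all $t$.

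Suppose that $\sigma(t)$ is interior to the segment $\K_2$. Then \eqref{eq:KKT} holds with equality on all of $\K_2$, so $\Gamma_t^{-1}$ preserves the trace on $\cV_2$. Both $\Gamma_t$ and its inverse preserve positivity. Hence $\Gamma_t$ is an affine bijection from the segment of states in $\cV_1$ onto the segment of states in $\cV_2$. There are only two such bijections.

So $\sigma(t)=\Gamma_t(\rho)$ takes at most two interior values, and at most four values in all. Being continuous, it is constant, and $E=D^{\inf}$.
\end{proof}

\begin{exam}\label{ex}
For $x\in\{+1,-1\}$, let
\[
\rho_{1,x}=\rho=\frac14\begin{pmatrix}2&i\\-i&2\end{pmatrix},\qquad
\rho_{2,x}=\frac14\begin{pmatrix}3&x\\x&1\end{pmatrix}.
\]
The function $x\mapsto D(\rho\|\rho_{2,x})$ is convex on $[-1,1]$. It is even, as one sees by transposing and conjugating with $\mathrm{diag}(1,-1)$. So $D^{\inf}=D(\rho\|\sigma_0)$ with $\sigma_0=\mathrm{diag}(\frac34,\frac14)$.

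If the pair were single-letter, $(\rho,\sigma_0)$ would be a minimizer. Then \eqref{eq:KKT} would force the off-diagonal entry of $Z_t=\sigma_0^{-1/2+it}\rho\,\sigma_0^{-1/2-it}$ to be purely imaginary for every $t$. That entry is $i\,3^{it}/\sqrt3$, so the pair is not single-letter. Hence $\gamma_M=\Theta(M^{-2})$.
\end{exam}

\subsection{Four input letters}

When the optimal null state is not unique, Alice can let it drift, which conceals the discreteness of her memory. The construction below resembles phase diffusion in finite-dimensional laser models \cite{BSBW}. Put
\[
\rho_w=\frac12\begin{pmatrix}1&w\\\bar w&1\end{pmatrix},\qquad\Theta=\mathrm{diag}\big(\sqrt{3/2},\sqrt{1/2}\big).
\]
Let the four outputs of $\N_1$ be $\rho_w$ with $w\in\{\frac14\pm\frac i2,\frac12\pm\frac i2\}$. Let those of $\N_2$ be $\Theta\rho_w\Theta$ with $w\in\{\pm\frac34,\pm\frac{3i}4\}$, in any order. Both channels are faithful.

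\begin{theorem}\label{thm:four}
For this pair, $\Dreg=\frac12\log\frac43<D^{\inf}$. For all $\eps\in(0,1)$ and $M\ge1$,
\[
0<\glo_M\le\gup_M\le CM^{-3}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1.} Let $d=\frac12\log\frac43$. The function $\Theta^{-2z}$ is a certificate, since conjugation by its value at $\frac12+it$ maps $\Theta\rho_w\Theta$ to $\rho_{3^{-it}w}$. Its derivative at $0$ has expectation $d$ in every $\rho_w$. Lemma~\ref{lem:remainder} gives $E\ge d$. It also gives $D^{\inf}>d$, because equality would require $w=3^{-it}w'$ for all $t$, whereas $w\ne0$ on $\K_1$.

\textbf{Step 2.} Let $m$ be large. Let $g(\phi)\propto(\sin\frac{m\phi}2/\sin\frac\phi2)^4$ be the Jackson kernel, normalized to have mean $1$ on the circle. It is a nonnegative even trigonometric polynomial of degree $2m-2$, and $(1-\cos\phi)g(\phi)$ has mean $O(m^{-2})$.

Consider a random walk $\phi_1,\phi_2,\dots$ on the $5m$ angles $2\pi j/(5m)$, with uniform start and step probabilities $g(\phi)/(5m)$. Averaging over these angles integrates every trigonometric polynomial of degree less than $5m$ exactly. So the step probabilities sum to $1$, and a step has second moment $O(m^{-2})$. Define
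\[
\rho^\circ=\mathbb E_{\rm walk}\bigotimes_{i=1}^n\rho_{w_i},\qquad w_i=\tfrac12\exp\big(\sqrt{-1}\,\phi_{\lceil i/m\rceil}\big).
\]
Including the transition weights, the summand has degree at most $2(2m-2)+m<5m$ in each $\phi_j$. The sums may therefore be replaced by integrals over the circle. Hence $\rho^\circ$ is invariant under a common rotation by any angle, and it commutes with $\Theta^{\ten n}$.

The square with vertices $\pm\frac34,\pm\frac{3i}4$ contains the circle $|w|=\frac12$. Storing the current angle thus gives $S_0\in\cS_{n,5m}$ with
\[
\N_2^{\ten n}(S_0)=\Theta^{\ten n}\rho^\circ\Theta^{\ten n}.
\]

\textbf{Step 3.} Let $p$ be the probability that $|\phi_j|\le\pi/3$ for all $j\le\lceil n/m\rceil$. By Kolmogorov's inequality, during $\lfloor cm^2\rfloor$ steps the walk stays within $\pi/6$ of its starting point with probability at least $\frac12$. By symmetry, with probability at least $\frac14$ its net displacement is in addition zero or directed toward the origin. A walk starting in $[-\pi/6,\pi/6]$ then also ends there. Iterating gives
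\[
-\log p\le Cn/m^3+C.
\]
The walk conditioned on this event is a time-dependent Markov chain on at most $5m$ states. Also $\rho_{e^{i\phi}/2}\in\K_1$ for $|\phi|\le\pi/3$. So there is $R_0\in\cS_{n,5m}$ whose null output $\rho_n$ is the conditioned version of $\rho^\circ$. In particular $p\rho_n\le\rho^\circ$.

\textbf{Step 4.} Let $\Pi$ be the spectral projection of $(\Theta^2)^{\ten n}$ on $[e^{-nd-n^{2/3}},\infty)$. The diagonal of $\rho_n$ is uniform, so $\tr\Pi\rho_n\to1$ by Chebyshev's inequality. Hence $\|\Pi\rho_n\Pi-\rho_n\|_1\to0$. By the commutation in Step 2,
\[
\N_2^{\ten n}(S_0)\ge e^{-nd-n^{2/3}}\Pi\rho^\circ\Pi\ge p\,e^{-nd-n^{2/3}}\Pi\rho_n\Pi.
\]
Now \eqref{eq:mix} bounds the informed exponent with $M=10m$ by $d+Cm^{-3}$. Letting $m\to\infty$ gives $E=d$. Monotonicity in $M$ gives the upper bound for all $M$, and Theorem~\ref{thm:lower} gives positivity.
\end{proof}

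\section{Discussions}\label{sec:disc}

For faithful channels, the equality of Settings I and II survives a finite bound on the sender's memory exactly when the pair is single-letter. In that case the one hidden bit of \cite{HCG} is enough. For a nondegenerate pair that is not single-letter, reducing Bob's advantage to a small $\gamma$ takes
\[
\log_2M=\tfrac12\log_2(1/\gamma)+O(1)
\]
bits of memory, and using qubits instead changes at most the additive constant. By Lemma~\ref{lem:chain}, the lower bounds persist if Alice knows the hypothesis and announces a separate input for each case. Only her input under the alternative has to obey the memory bound.

Three questions remain. First, for degenerate pairs our lower bound is only $e^{-CM^2}$, and we do not know the true order even for the pair of Theorem~\ref{thm:four}. Second, faithfulness is used both to factor the curves and to prove their continuity, and we make no claim without it. Third, we have bounded $\glo_M$ and $\gup_M$ but have not shown that they coincide in general.

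\end{document}
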